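\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{The Deletion Threshold in Boolean Multireference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many entries can be deleted from each observation in Boolean multireference alignment before its sample complexity breaks down. At low SNR the error exponent is of order $\SNR^t$, where $t$ is an order of autocorrelation. For prime length $L$ we determine the worst finite $t$ asymptotically, for every number $K$ of surviving entries. It is $3$ if $K>2L/3$, and otherwise it is $\min\{K,\log_2(2L-3K)\}$ up to a doubly logarithmic term. Thus $t$ jumps from $3$ to $\log_2L+O(1)$ when the deleted fraction passes $1/3$. The position of the jump depends on the arithmetic of $L$. It always lies between $1/4$ and $1/3$, and it equals $1/4$ for multiples of $12$.
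\end{abstract}

\section{Introduction}

In Boolean multireference alignment (BMA) with known deletions, a signal $x\in\{0,1\}^{\Z_L}$ is seen through a fixed set of positions $V\subset\Z_L$. The data are $N$ independent copies of
\begin{equation}\label{model}
Y=\big(x(S+v)\oplus Z(v)\big)_{v\in V},
\end{equation}
where the shift $S$ is uniform in $\Z_L$ and the $Z(v)$ are independent Bernoulli variables of parameter $p$. Abbe, Pereira and Singer \cite{APS} introduced this model for partial observations. They showed that its error exponent at low signal-to-noise ratio (SNR) is governed by the lowest order of autocorrelation, within $V$, that tells the signals apart. They went on to study this order for $V=\Z_L$, and found it to be $3$ for prime $L\ge7$.

Much is known when nothing is deleted. Gr\"unbaum and Moore \cite{GM} proved that order $6$ determines a rational signal up to shift; see \cite{AB,BVW} for recent treatments. The lengths for which order $3$ determines every Boolean signal were found by Keleti and Kolountzakis \cite{KK}, and for odd $L$ also by Pebody \cite{Peb}. Partial observations have been studied for segments \cite{ZDZ}, subsampling \cite{Super} and projections \cite{Proj}, but that work concerns generic real signals and particular observation maps.

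We study the worst case over Boolean signals and over all sets $V$ of a given size. A union bound shows that sufficiently few deletions are harmless. In the other direction, a counting argument in the style of \cite{ACKR} shows that the order, when finite, is at most $\log_2L+1$. We know of no earlier work on what happens between these bounds.

Our main contribution, Theorem \ref{prime}, describes the whole transition for prime $L$. The logarithmic bound is attained, up to an additive constant, as soon as the deleted fraction exceeds $1/3$ by a fixed amount. Closer to the threshold, the order grows like the logarithm of the number of excess deletions. The upper bound rests on a stability property of the bispectrum (Claim \ref{stable}), which may be useful elsewhere. Theorem \ref{composite} shows that composite lengths can break down earlier, at a deleted fraction of $1/4$, and never before that.

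\section{BMA with Known Deletions}

Write $K=|V|$, $B=\Z_L\setminus V$ and $\SNR=(p-\frac12)^2$. Logarithms are in base $2$, and $[a,b)$ is an interval of integers. We identify a signal $x$ with its support $X\subset\Z_L$.

An \emph{occurrence} of a set $P\subset\Z_L$ in $X$ is a shift $s$ with $P+s\subset X$. The number of occurrences,
\[
c_X(P):=\sum_{s\in\Z_L}\prod_{k\in P}x(s+k),
\]
is the unnormalized autocorrelation of order $|P|$. It is unchanged by translating $P$ or $X$. Since $x^2=x$, repeated indices give nothing new. Let
\[
t_V(X,X'):=\inf\{|P|:P\subset V,\ c_X(P)\ne c_{X'}(P)\}.
\]
If this is infinite, inclusion-exclusion shows that $X$ and $X'$ give the same law in (\ref{model}), so no number of observations separates them. If $t=t_V(X,X')$ is finite, then by \cite[Theorem III.2]{APS} the Chernoff information between the two laws is
\begin{equation}\label{chernoff}
\frac{2^{4t-3}}{L^2}\SNR^t\!\!\sum_{P\subset V,\,|P|=t}\!\!\big(c_X(P)-c_{X'}(P)\big)^2+O(\SNR^{t+1}),
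\end{equation}
for fixed $L$ as $\SNR\to0$. By the same theorem, the error exponent of the maximum a posteriori decoder is the least Chernoff information between two signals in the support of the prior.

\section{Results}

\begin{definition}
The worst-case order $\tau(L,K)$ is the largest finite value of $t_V(X,X')$ over all $X,X',V\subset\Z_L$ with $|V|=K$.
\end{definition}

So whenever recovery from $K$ entries is possible at all, the error exponent is at least of order $\SNR^{\tau(L,K)}$, and some $V$ and some prior attain this order.

\begin{theorem}\label{prime}
Let $L\ge7$ be prime, $4\le K\le L$, and $h=2L-3K$. If $h<0$, then $\tau(L,K)=3$. If $h>0$, then
\begin{align}
\tau(L,K)&\ge\min\{K,\ \log h-13\},\label{lower}\\
\tau(L,K)&\le\min\{K,\ \log h+\log\log(2h)+13\}.\label{upper}
\end{align}
The lower bound (\ref{lower}) holds for composite $L$ as well.
\end{theorem}

\begin{theorem}\label{composite}
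For every $L$, if $K>3L/4$ then $\tau(L,K)\le4$. If $2ab$ divides $L$ for some coprime $a,b\ge2$, and $4\le K<3L/4$, then
\begin{equation}\label{lower4}
\tau(L,K)\ge\min\Big\{K,\ \log\frac{3L-4K}{ab}-13\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{threshold}
Fix a deleted fraction $\delta\in(0,1)$, and let $K=\lceil(1-\delta)L\rceil$. For large prime $L$,
\[
\tau(L,K)=\begin{cases}3,&\delta<1/3,\\ \log L+O_\delta(1),&\delta>1/3.\end{cases}
\]
The same holds for odd prime powers and for products of at most three odd primes. For large $L$ divisible by $12$,
\[
\tau(L,K)=\begin{cases}4,&\delta<1/4,\\ \log L+O_\delta(1),&\delta>1/4.\end{cases}
\]
For arbitrary $L$, the order is at most $4$ if $\delta<1/4$, and it is $\log L+O_\delta(1)$ if $\delta>1/3$.
\end{corollary}

For example, with $30\%$ of the entries deleted, the worst error exponent has order $\SNR^3$ for prime $L$, but order $\SNR^{\log L+O(1)}$ for multiples of $12$. We do not locate the threshold for every length; powers of two are one remaining case. We also do not know whether the doubly logarithmic term in (\ref{upper}) is needed.

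\section{Proof Techniques}

Say that $P$ \emph{fits} if some translate of $P$ lies in $V$. At most $|P||B|$ shifts of $P$ meet $B$, so
\begin{equation}\label{fit}
|P|\,|B|<L\quad\Longrightarrow\quad P\text{ fits}.
\end{equation}
If $P$ fits and $|P|<t_V(X,X')$, then $c_X(P)=c_{X'}(P)$.

\begin{IEEEproof}[Proof of Theorem \ref{prime}]
If $h<0$, all sets of size at most $3$ fit. Without deletions, order $3$ is necessary and sufficient to determine all signals up to shift \cite[Corollary III.3]{APS}. Hence $\tau(L,K)=3$.

For $h>0$ we use four claims. The first says that a pair of high order must be far apart in the distance
\[
\dist(X,X'):=\min_{a\in\Z_L}|X\triangle(X'+a)|.
\]

\begin{claim}\label{count}
For any $L$, if $t=t_V(X,X')$ is finite, then
\[
2^{t-1}\le\min\{L,\ t\dist(X,X')\}.
\]
\end{claim}

The second says that two signals are close if their third order autocorrelations agree outside a few rows. The size of the disagreement in those rows plays no role.

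\begin{claim}\label{stable}
Suppose that no Fourier coefficient of $x$ vanishes, and that $c_X(P)=c_{X'}(P)$ for $|P|\le2$. Let $\Sigma\subset\Z_L$ be such that $c_X(\{0,a,b\})=c_{X'}(\{0,a,b\})$ for all $a\notin\Sigma$ and $b\in\Z_L$. Then $\dist(X,X')\le|\Sigma|$.
\end{claim}

The third says that, near the threshold, deletions can hide only a few rows.

\begin{claim}\label{few}
Let $L$ be prime and $0<h<L/72$. Let $\Sigma$ be the set of $a$ such that $\{0,a,b\}$ does not fit for some $b$. Then $|\Sigma|\le144h$.
\end{claim}

Let $t=t_V(X,X')$ be finite. Clearly $t\le K$, and for (\ref{upper}) we may assume $t\ge4$. We show that
\begin{equation}\label{key}
2^t\le288\,h\,t.
\end{equation}
If $h\ge L/72$, this follows from $2^{t-1}\le L$. Otherwise $|B|=(L+h)/3<L/2$, so all sets of size at most $2$ fit. In particular $|X|=|X'|$, and since $X\ne X'$, the signal $x$ is not constant. The minimal polynomial of a primitive $L$-th root of unity is $1+z+\dots+z^{L-1}$, so no Fourier coefficient of $x$ vanishes. Claims \ref{stable} and \ref{few} now give $\dist(X,X')\le144h$, and Claim \ref{count} gives (\ref{key}).

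Since $t\le2^{t/2}$, (\ref{key}) implies $t\le2\log(288h)$. Substituting this into the right side of (\ref{key}) yields (\ref{upper}).

The last claim is a construction.

\begin{claim}\label{three}
For any $L$, if $3\le t\le K$ and $324\cdot2^t\le2L-3K$, then $\tau(L,K)\ge t$.
\end{claim}

If $\log h\ge12$, take $t=\min\{K,\lfloor\log h\rfloor-9\}$ to get (\ref{lower}). Otherwise (\ref{lower}) is trivial.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{count}]
We refine the usual inclusion-exclusion argument for reconstruction problems \cite{ACKR}. Translate $X'$ so that $|X\triangle X'|=\dist(X,X')$. Choose $P\subset V$ of size $t$ with $\gamma:=c_X(P)-c_{X'}(P)\ne0$. For $Q\subset P$, the number of $s$ with $(X-s)\cap P=Q$ is
\[
\sum_{Q\subset Q'\subset P}(-1)^{|Q'\setminus Q|}c_X(Q').
\]
By minimality of $t$, this number minus its analogue for $X'$ equals $(-1)^{|P\setminus Q|}\gamma$. That is positive for $2^{t-1}$ sets $Q$. For each of them there is an $s$ with
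\[
(X-s)\cap P=Q\ne(X'-s)\cap P.
\]
These shifts are distinct, and they lie in $(X\triangle X')-P$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{stable}]
As in tensor methods for alignment \cite{PWBRS}, we compare a slice of the third moment with the second moment. Define $L\times L$ matrices by $C_{a,s}=x(a+s)$ and $\Lambda=\diag(x)$, and define $C',\Lambda'$ from $x'$ in the same way. Then
\[
(CC^T)_{a,b}=c_X(\{a,b\}),\quad(C\Lambda C^T)_{a,b}=c_X(\{0,a,b\}).
\]
By the Fourier hypothesis $C$ is invertible. Since $CC^T=C'C'^T$, the matrix $U=C^{-1}C'$ is orthogonal. The cyclic shift $R$ satisfies $CR=R^{-1}C$ and $C'R=R^{-1}C'$, so it commutes with $U$. Therefore $U_{s,s'}=u(s'-s)$ for some $u$ with $\sum_au(a)^2=1$.

The matrix
\[
C(\Lambda-U\Lambda'U^T)C^T=C\Lambda C^T-C'\Lambda'C'^T
\]
has at most $|\Sigma|$ nonzero rows, so $\Lambda-U\Lambda'U^T$ has rank at most $|\Sigma|$. As the signals are Boolean, $\Lambda-U\Lambda'U^T$ is a difference of two orthogonal projections, and its eigenvalues lie between $-1$ and $1$. Taking Frobenius norms,
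\begin{align*}
|\Sigma|&\ge\|\Lambda-U\Lambda'U^T\|_F^2=\|\Lambda U-U\Lambda'\|_F^2\\
&=\sum_au(a)^2\sum_s\big(x(s)-x'(s+a)\big)^2.
\end{align*}
Each inner sum is at least $\dist(X,X')$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{few}]
Suppose $\{0,a,b\}$ does not fit, and put
\[
F(s)=1_B(s)+1_B(s+a)+1_B(s+b)-1.
\]
Then $0\le F\le2$ and $\sum_sF(s)=3|B|-L=h$, so $\sum_sF(s)^2\le2h$.

For complex $z,z'$ of modulus one we have $|1+z+z^2|=\big||1+z|^2-1\big|$, and hence
\begin{align*}
|1-z^3|&=\big(|1-z^2|+|1-z|\big)\,\big||1+z|-1\big|\\
&\le4\,|1+z+z'|.
\end{align*}
Apply this with $z=\chi(a)$ and $z'=\chi(b)$, for each nontrivial character $\chi$ of $\Z_L$. The function $1_B-1_B(\cdot+3a)$ has mean zero, so Parseval's identity gives
\[
|B\triangle(B+3a)|\le16\sum_sF(s)^2\le32h.
\]
Thus $a\mapsto3a$ injects $\Sigma$ into
\[
Q=\{e:|B\triangle(B+e)|\le32h\}.
\]

Let $k=\lceil L/(72h)\rceil-1$, so that $L/(144h)\le k<L/(72h)$. By the triangle inequality, every $e$ in the $k$-fold sumset of $Q$ has $|B\triangle(B+e)|\le32hk<4L/9$. But the average of $|B\triangle(B+e)|$ over $e\in\Z_L$ is $2|B|(L-|B|)/L\ge4L/9$, because $L/3\le|B|\le L/2$. So the sumset is not all of $\Z_L$. The Cauchy--Davenport theorem then gives $k(|Q|-1)<L$, whence $|Q|\le144h$.
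\end{IEEEproof}

The constructions use two lemmas. The first packs the classical pair of families, the even and the odd subsets of a $d$-set, into two short words. For $d\ge1$ put
\[
n=3\cdot2^{d-1},\qquad w=2^{d+2}.
\]

\begin{lemma}\label{words}
There are $E_0,E_1\subset[d,n+d-1)$ such that the counts $e_i(P)=|\{s\in[0,n):P+s\subset E_i\}|$ agree for every proper subset $P$ of $[0,d)$, and differ for $P=[0,d)$.
\end{lemma}
\begin{IEEEproof}
Take the de Bruijn graph whose edges are the binary words of length $d$, and double the edges of weight congruent to $i$ mod $2$. The graph is connected, and all indegrees and outdegrees are $3$. An Euler circuit starting with the edge $0^d$ spells a word of length $n+d-1$. Let $E_i$ be its support. Then
\[
e_0(P)-e_1(P)=\sum_{P\subset Q\subset[0,d)}(-1)^{|Q|},
\]
which vanishes exactly when $P\ne[0,d)$.
\end{IEEEproof}

Call $\lambda w+[0,n+d-1)$ \emph{block} $\lambda$. Since $n+2d<w$, for integers $s,\mu$ and $k\in[0,d)$ we have
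\begin{multline}\label{block}
s+k\in\text{block }\lambda,\quad s+\mu w\in\text{block }\lambda'\\
\Longrightarrow\quad\lambda'-\lambda=\mu.
\end{multline}

The second lemma lets us enlarge a small set $W$ to density almost $(r-1)/r$ without revealing anything more. Let $M$ divide $L$. Map $\Z_L$ to the circle $\R/M\Z$ by reduction mod $M$, and measure distances on this circle. For $j\in\Z_r$, call the point $jM/r$ \emph{site} $j$.

\begin{lemma}\label{mask}
Let $6\rho<M/r$. Let $X,X',W$ be unions of parts $X_j,X'_j,W_j$, $j\in\Z_r$, with all parts of index $j$ lying within $\rho$ of site $j$. Suppose there is a permutation $\pi$ of the nonempty proper subsets of $\Z_r$ such that, for each $I$, a single translation carries the parts $X_j$, $j\in I$, onto the parts $X'_j$, $j\in\pi(I)$, in some order. Then there is a set $V_0$, disjoint from $W$, with
\[
|V_0|\ge(r-1)\frac LM\Big(\frac Mr-6\rho-1\Big),
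\]
such that the following hold.
\begin{enumerate}
\item If $P\subset V_0\cup W$ and $c_X(P)\ne c_{X'}(P)$, then $P\subset W$ and $P$ meets every $W_j$.
\item Each occurrence of a set $P\subset W$ in $X$ or $X'$ carries $P\cap W_j$ into part $j+i$, for some $i$ independent of $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $V_0$ consist of the points that lie over the arc from $0$ to $(r-1)M/r$ and are more than $3\rho$ from every site. They lie over $r-1$ open arcs of length $M/r-6\rho$, which gives the bound on $|V_0|$.

Classify the occurrences $s$ of $P$ by the set $I$ of parts that $P+s$ meets. For proper $I$, the given translation matches those of type $I$ in $X$ with those of type $\pi(I)$ in $X'$. So if the counts differ, some occurrence $s$ meets all parts of one signal, say $X$.

The sets $X_j-s$ lie within $\rho$ of the equally spaced centers $jM/r-s$. One center lies on the closed arc from $(r-1)M/r$ to $M$. Its set misses $V_0$ but meets $P$, so it meets $W$. This center is therefore within $2\rho$ of a site. By equal spacing, all the centers are within $2\rho$ of distinct sites. Hence $X-s$ misses $V_0$, so $P\subset W$. Moreover $P$ has a point within $3\rho$ of each site $j$, and this point belongs to $W_j$. This proves 1).

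For 2), if $s$ carries a point of $W_j$ into part $j+i$, then $s$ is within $2\rho$ of site $i$. This determines $i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{three}]
We use the standard homometric pair $\Gamma+T$, $\Gamma-T$ (see \cite[Section 1]{KK}), with $T$ a nearly equilateral triangle. Let $d=t-2$, so $w=2^t$ and $L>162w$. Put $\ell=\lfloor L/3\rfloor-3w$ and
\begin{gather*}
\Gamma=E_0\cup\big(w+[0,n)\big)\cup(3w+E_1)\subset[0,4w),\\
T=\{0,\ \ell-w,\ -\ell-2w\},\\
X=\Gamma+T,\qquad X'=\Gamma-T,\\
W=[0,d)\cup\{\ell\}\cup\{-\ell-w\}.
\end{gather*}
The parts of $X$ and $X'$ are the copies of $\Gamma$. Every nonempty proper subset of $T$ is a translate of its negative. So Lemma \ref{mask} applies with $M=L$, $r=3$ and $\rho=9w$. We have $|W|=t\le K$ and
\[
|V_0\cup W|\ge2L/3-108w\ge K.
\]
Choose $V$ of size $K$ with $W\subset V\subset V_0\cup W$. Only sets of the form $P=P_0\cup\{\ell,-\ell-w\}$, with $\emptyset\ne P_0\subset[0,d)$, can distinguish the signals.

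Consider an occurrence of such a $P$ that carries $P_0$ into the part $\Gamma+v$, where $v\in T$ for $X$ and $v\in-T$ for $X'$. Write it as $v+s$, with $-d<s<4w$. Let $g$ and $g'$ be the cyclic gaps of the triangle after and before $v$. By part 2) of Lemma \ref{mask}, the conditions for an occurrence are
\begin{equation}\label{cond}
P_0+s\subset\Gamma,\quad s+\ell-g\in\Gamma,\quad s+g'-\ell-w\in\Gamma.
\end{equation}
The three gaps are $\ell-w$, $\ell+2w$, and a long gap between $\ell+8w$ and $\ell+8w+2$. All numbers in (\ref{cond}) thus have absolute value at most $13w$, so the conditions may be read in $\Z$. They fail if $g$ or $g'$ is the long gap. Hence $v=0$.

In $X$ we then have $(g,g')=(\ell-w,\ell+2w)$, and the last two conditions both say $s+w\in\Gamma$. The set $\Gamma$ lies in blocks $0,1,3$. By (\ref{block}), $P_0+s$ lies in block $0$ and $s+w$ in block $1$. Therefore $c_X(P)=e_0(P_0)$.

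In $X'$ the two gaps are exchanged, and both conditions say $s-2w\in\Gamma$. Now $P_0+s$ lies in block $3$ and $s-2w$ in block $1$. Therefore $c_{X'}(P)=e_1(P_0)$.

By Lemma \ref{words}, $W$ is the only subset of $V$ on which the counts differ. So $t_V(X,X')=|W|=t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{composite}]
If $K>3L/4$, all sets of size at most $4$ fit by (\ref{fit}), and Lemma \ref{four} below gives $\tau(L,K)\le4$.

For (\ref{lower4}) it suffices, as before, to show that $\tau(L,K)\ge t$ whenever $4\le t\le K$ and $110\,ab\,2^t\le3L-4K$. We move two components of different periods against each other, an idea used in \cite{GM,KK} to obtain signals with equal third order autocorrelations.

Let $d=t-3$, so $w=2^{t-1}$. Write $L=abM$, $M=2q$ and $\ell=\lfloor q/2\rfloor$. The hypothesis gives $M>72w$. Put $\Gamma_i=E_i\cup(w+[0,n))\subset[0,2w)$ and
\[
G=\Gamma_0+aM\Z_L,\qquad H=\Gamma_1+bM\Z_L.
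\]
Define the parts by
\[
\begin{array}{c|ccc}
j&X_j&X'_j&W_j\\\hline
0&G&G&[0,d)\\
1&H+\ell&H+\ell+M&\{\ell+w\}\\
2&G+q&G+q&\{q+w\}\\
3&H+\ell+q&H+\ell+q&\{\ell+q+w\}
\end{array}
\]

We check the hypothesis of Lemma \ref{mask} with $r=4$ and $\rho=3w$. Since $a$ and $b$ are coprime, there is an $\alpha$ with $\alpha\equiv0\pmod{aM}$ and $\alpha\equiv M\pmod{bM}$. If $1\notin I$, translate by $0$. If $1\in I$ and $3\notin I$, translate by $\alpha$. In these cases $\pi(I)=I$. The remaining proper subsets are $\{1,3\}$, $\{0,1,3\}$ and $\{1,2,3\}$. Translation by $q$ carries $(X_1,X_3,X_0)$ to $(X'_3,X'_1,X'_2)$. Translation by $\alpha-q$ carries $(X_1,X_3,X_2)$ to $(X'_3,X'_1,X'_0)$. So $\pi$ fixes the first of these subsets and exchanges the other two.

We have $|W|=t\le K$ and $|V_0|\ge3L/4-55abw\ge K$. Choose $V$ of size $K$ with $W\subset V\subset V_0\cup W$. It remains to count the occurrences of $P=P_0\cup W_1\cup W_2\cup W_3$, for $\emptyset\ne P_0\subset[0,d)$.

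In each signal, two opposite parts have the form $F$ and $F+q$. Call $F$ the \emph{leading} part. The leading parts are $0,1$ in $X$ and $3,0$ in $X'$. A point of $F$ minus a point of $F+q$ is within $2w$ of $-q$, modulo $aM$ or $bM$. Since $a,b\ge2$, such a difference is never within $w$ of $q$. But the differences in $W_2-W_0$ and $W_3-W_1$ are within $w$ of $q$. So an occurrence carries both $P_0$ and $W_1$ into leading parts. In part 2) of Lemma \ref{mask}, this forces $i=0$ for $X$ and $i=3$ for $X'$.

Thus $\sigma$ is an occurrence in $X$ exactly when
\[
P_0+\sigma\subset G,\quad\sigma+w\in G,\quad\sigma+w\in H.
\]
By (\ref{block}), the first two conditions say that $\sigma\equiv s\pmod{aM}$ for some $s\in[0,n)$ with $P_0+s\subset E_0$. The third then says that $\sigma\equiv s\pmod{bM}$. Each such $s$ gives exactly one $\sigma\in\Z_L$, so $c_X(P)=e_0(P_0)$.

Let $\eta=q-2\ell\in\{0,1\}$. The shift $\ell+q+\sigma$ is an occurrence in $X'$ exactly when
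\[
P_0+\sigma\subset H,\quad\sigma+w\in H,\quad\sigma+M-\eta+w\in G.
\]
The first two conditions say that $\sigma\equiv s\pmod{bM}$ for some $s\in[0,n)$ with $P_0+s\subset E_1$. Since $E_1$ misses $[0,d)$, we have $s\ge1$, so $s-\eta+w\in\Gamma_0$. The third condition then says that $\sigma\equiv s-M\pmod{aM}$. Again each $s$ gives exactly one $\sigma$, so $c_{X'}(P)=e_1(P_0)$. By Lemma \ref{words}, $t_V(X,X')=|W|=t$.
\end{IEEEproof}

The remaining lemma concerns the problem without deletions. Gr\"unbaum and Moore \cite{GM} proved it for odd $L$, and for signals whose first Fourier coefficient is nonzero, and suggested that it holds in general. We claim no priority for it. To keep the paper self-contained we give a proof, which builds on their use of Galois conjugation and sums of two units.

\begin{lemma}\label{four}
If $c_X(P)=c_{X'}(P)$ for all $P\subset\Z_L$ with $|P|\le4$, then $X'$ is a translate of $X$.
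\end{lemma}
\begin{IEEEproof}
Assume $X\ne\emptyset$ and expand $x=\sum_\chi\hat x(\chi)\chi$ in characters. Let $\mathcal C_m$ be the set of characters of order $m$. By Galois conjugation, the support of $\hat x$ is $\bigcup_{m\in\mathcal M}\mathcal C_m$ for some set $\mathcal M$ containing $1$. Let $\mathcal G$ be the group of unimodular functions $v$ on this support with $v(1)=1$ and
\begin{equation}\label{rel}
\chi_1\chi_2\chi_3\chi_4=1\ \Longrightarrow\ v(\chi_1)v(\chi_2)v(\chi_3)v(\chi_4)=1.
\end{equation}
Taking Fourier transforms, the hypothesis says that $\hat x'=u\hat x$ for some $u\in\mathcal G$.

For any $v\in\mathcal G$, the function $y=\sum v(\chi)\hat x(\chi)\chi$ is real, and $\sum_sy(s)^j=\sum_sx(s)^j$ for $j\le4$. So $\sum_s(y(s)^2-y(s))^2=0$, and $y$ is Boolean. Hence $\mathcal G$ is finite and the values of $u$ are roots of unity. On $\mathcal C_m$, the function $u=\hat x'/\hat x$ takes values in $\Q(e^{2\pi i/m})$ and commutes with Galois conjugation. Therefore $u(\chi)=\pm\chi(a_m)$ on $\mathcal C_m$, for an integer $a_m$ and a constant sign. For odd $m$, the relation $\chi\cdot\chi\cdot\chi^{-2}=1$ forces the plus sign. For even $m$, we absorb the sign into $a_m$.

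Let $m^\circ=m$ for odd $m$ and $m^\circ=m/2$ for even $m$. Every element of $2\Z_m$ is a sum of two units, as one checks modulo each prime power. So every character of order dividing $m^\circ$ is a product of two members of $\mathcal C_m$. By (\ref{rel}), $a_m\equiv a_k$ modulo $\gcd(m^\circ,k^\circ)$ for all $m,k\in\mathcal M$. By the Chinese remainder theorem, we may translate $X'$ so that $m^\circ$ divides $a_m$ for all $m$. Then $u$ is a constant $\varepsilon_m=\pm1$ on each $\mathcal C_m$.

Let $2^J$ be the largest power of two dividing a member $m_*$ of $\mathcal M$. Suppose that $m=2^jk$ and $m'=2^{j'}k$ lie in $\mathcal M$, with $k$ odd and $j<j'$. Any character $\psi$ of order $2^{j'}$ factors as $\chi\cdot(\psi\bar\chi)$, with $\chi\in\mathcal C_m$ and $\psi\bar\chi\in\mathcal C_{m'}$. If $j'<J$, then $\bar\psi$ is a product of two members of $\mathcal C_{m_*}$, so $\varepsilon_m\varepsilon_{m'}=1$. If $j'=J$, factoring $\psi$ and $\bar\psi$ through two such pairs shows that $\varepsilon_m\varepsilon_{m'}$ is the same for all of them. If this common value is $-1$, translate $X'$ by $2^{J-1}L_0$, where $L_0$ is the odd part of $L$. This changes $\varepsilon_m$ exactly when $2^J$ divides $m$. So we may assume that $\varepsilon_m$ depends only on the odd part of $m$.

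Now $x-x'=2\Pi x$, where $\Pi$ projects onto the characters whose order has odd part in a certain set. The operator $L_0\Pi$ is convolution with a sum of Ramanujan sums on the subgroup of order $L_0$, so it preserves integer-valued functions. Thus $L_0(x-x')$ takes even values. Since $L_0$ is odd and $|x-x'|\le1$, we get $x=x'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{threshold}]
Claim \ref{count} gives $\tau(L,K)\le\log L+1$. If $\delta>1/3$, then $2L-3K\ge(3\delta-1)L-3$, and (\ref{lower}) gives the matching lower bound. If $\delta>1/4$ and $12$ divides $L$, use (\ref{lower4}) with $a=2$ and $b=3$.

Without deletions, order $3$ suffices for odd prime powers and for products of at most three odd primes \cite[Theorem 2.1]{KK}. By (\ref{fit}) it still suffices when $\delta<1/3$. For $\delta<1/4$, Theorem \ref{composite} gives $\tau(L,K)\le4$. Finally, the proof of \cite[Corollary III.3]{APS} exhibits pairs that need order $3$ for all $L\ge6$, and order at least $4$ for all even $L\ge12$. Below the respective thresholds these pairs remain distinguishable, by (\ref{fit}) and Lemma \ref{four}, and deletions cannot lower their order.
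\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{APS} E. Abbe, J. M. Pereira and A. Singer, ``Sample complexity of the Boolean multireference alignment problem,'' in \emph{Proc. IEEE ISIT}, 2017. arXiv:1701.07540.

\bibitem{GM} F. A. Gr\"unbaum and C. C. Moore, ``The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets,'' \emph{Acta Cryst. A}, vol. 51, pp. 310--323, 1995.

\bibitem{AB} A. Agulnick and T. Busick-Warner, ``Higher-order autocorrelations on finite abelian groups,'' arXiv:2604.13310, 2026.

\bibitem{BVW} A. Burudgunte, P. Valiant and H. Wang, ``New bounds for circular trace reconstruction,'' arXiv:2512.02412, 2025.

\bibitem{KK} T. Keleti and M. N. Kolountzakis, ``On the determination of sets by their triple correlation in finite cyclic groups,'' arXiv:math/0603415, 2006.

\bibitem{Peb} L. Pebody, ``Reconstructing odd necklaces,'' \emph{Combin. Probab. Comput.}, vol. 16, 2007.

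\bibitem{ZDZ} M. Zehni, M. N. Do and Z. Zhao, ``Multi-segment reconstruction using invariant features,'' in \emph{Proc. IEEE ICASSP}, 2018.

\bibitem{Super} T. Bendory, A. Jaffe, W. Leeb, N. Sharon and A. Singer, ``Super-resolution multi-reference alignment,'' \emph{Inf. Inference}, vol. 11, 2022.

\bibitem{Proj} A. Balanov, J. Katz, T. Bendory and D. Edidin, ``Projected multi-reference alignment,'' arXiv:2605.25533, 2026.

\bibitem{ACKR} N. Alon, Y. Caro, I. Krasikov and Y. Roditty, ``Combinatorial reconstruction problems,'' \emph{J. Combin. Theory Ser. B}, vol. 47, pp. 153--161, 1989.

\bibitem{PWBRS} A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer, ``The sample complexity of multi-reference alignment,'' \emph{SIAM J. Math. Data Sci.}, vol. 1, 2019. arXiv:1707.00943.

\end{thebibliography}

\end{document}
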